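# Central Limit Theorem for Context-Dependent Mutation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data stored in the DNA of a living organism is exposed to duplications, deletions and substitutions whose rates depend on the neighboring symbols. The known central limit theorem for $k$-tuple counts rests on a finite substitution matrix. Under context-dependent mutations there is in general no such matrix, because the mean increment of the $k$-tuple counts involves longer tuples.

We consider all mutation systems in which a window of bounded length, at a uniformly chosen position, is replaced by a random word of bounded length. We prove that their infinite system of mean equations always has discrete spectrum in the open right half-plane. We deduce a central limit theorem on the event that the length grows linearly. Its centering is described by finitely many random parameters, and we give a formula for its covariance matrix, which may be random or singular. No balance, irreducibility or weak-dependence assumption is needed. For irreducible systems, on the same event, one spectral parameter $\sigma$ decides the order of the fluctuations: the classical central limit theorem holds for every $k$ if and only if $\sigma<1/2$.

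## I. Introduction

A mutation system is a random sequence of words, each obtained from the previous one by a local change. Such systems model the errors that accumulate in *in vivo* DNA storage. One line of research constructs codes against these errors [4]. Another asks what a sequence looks like after many mutations, as measured by the number of occurrences of each $k$-tuple.

Lou, Schwartz, Bruck and Farnoud [3] and Elishco [2] found limiting $k$-tuple frequencies for several families of systems. Koram and Elishco [1] then proved a central limit theorem (CLT). In their model, a single symbol is replaced by a random word whose mean length does not depend on the symbol. They assume that the $k$-substitution matrix is irreducible and has a large spectral gap, and that $(2k-1)$-tuple frequencies converge. They leave open the case of tuples that degrade or are selected against, and the case of reducible matrices.

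These works use a closure property: the expected change in the $k$-tuple counts is determined by the $k$-tuple frequencies. Real mutations lack this property. For example, the dinucleotide CG mutates much faster than its symbols do in other contexts [5]. When a rule rewrites or deletes a particular motif, the equations for pairs involve triples, those for triples involve quadruples, and so on.

Chains of this general kind were studied by Malyshev [6] under the name *random grammars*, with long-time results for context-free rules and in perturbative regimes. They can simulate arbitrary computation. Even the length-preserving ones include noisy systems that are not ergodic on the infinite line [7].

We show that the fluctuations of every such system are nevertheless governed by finite-dimensional linear algebra, provided that the word grows linearly.

1. Every local mutation law has a discrete spectrum $\Lambda$ in the half-plane $\Re\lambda>0$. It takes the place of the substitution matrices, for all $k$ at once (Theorem III.1).
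2. On the event of linear growth, the count vector equals an explicit function of finitely many random parameters plus a mixed Gaussian error (Theorem III.2). This covers reducible laws and laws that preferentially destroy given tuples.
3. For irreducible laws, on the same event, we obtain the three possible fluctuation regimes and a necessary and sufficient condition for the classical CLT (Theorem III.3).

The three regimes are familiar from Pólya urns [8], [9], and the continuous-time embedding that we use comes from [8]. Janson, Mailler and Villemonais [10] obtained them for balanced urns with infinitely many colors, taking quasi-compactness as a hypothesis. Random expansions with a Gaussian remainder were proved for general branching processes in [11], [12], and our martingale decomposition follows the pattern of these works. Their theorems do not apply here, since neighboring parts of a word interact and there is no branching property.

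The main new step is the proof of quasi-compactness. We regard tuple counts as almost additive functions of words, as in Brooks's counting quasimorphisms [13]. We then control their second differences by coupling four copies of the system.

Section II sets up the model, and Section III states the results. Section IV constructs the spectrum. Sections V and VI contain the martingale arguments, and Section VII computes the covariance matrix. Section VIII treats irreducible laws and examples, and Section IX concludes.

## II. Preliminaries

Let $\mathcal A$ be a finite alphabet and $\mathcal A^\star$ the set of finite words, including the empty word $\varnothing$. For nonempty $u$, let $\chi_u(w)$ be the number of occurrences of $u$ in $w$. Counting cyclically, as in [1], changes this by less than $|u|$ and does not affect our limit theorems. Write $\ell(w)=|w|$, and let $\mathcal C$ be the complex span of the functions $\chi_u$. The letters $C$ and $c$ denote constants that may change from line to line.

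**Definition II.1.** A *local mutation law* of range $r$ assigns to every word $u$ with $1\le|u|\le r$ a random word $\vartheta(u)\in\mathcal A^\star$ with finite support. The *window* at a position consists of the $r$ symbols starting there, or of the remaining suffix if that is shorter. A *mutation step* chooses a position uniformly and replaces its window $u$ by an independent copy of $\vartheta(u)$. The empty word is absorbing. The *mutation system* $S(0),S(1),\dots$ is obtained by applying such steps to a fixed starting word.

We allow $\vartheta(u)=u$, so different rules may act at different rates. The model of [1] has $r=1$. Fix $b\ge r$ that bounds all the lengths $|\vartheta(u)|$. For fixed $k$, the count vector is $\mathbf{ct}_n=(\chi_u(S(n)))_{u\in\mathcal A^k}$. The *growth event* is
$$\mathcal G=\{\liminf_{n\to\infty}|S(n)|/n>0\}.$$

**Definition II.2.** A law is *irreducible* if for every word $u$ there is an $m$ with the following property. Every word of length $m$ can be turned into a word containing $u$ by finitely many mutations of positive probability, each acting on a window of full length $r$.

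For instance, a law is irreducible if every substitution of the first symbol of a window has positive probability.

**Example II.3.** Our running example has $\mathcal A=\{0,1\}$, $r=2$, $0<p<1$ and $q=(1-p)/2$. The chosen symbol is flipped with probability $p$ and duplicated with probability $q$. With probability $q$ it is overwritten by its right neighbor, if it has one. This law is irreducible, and $\Pr(\mathcal G)=1$.

We embed the system in continuous time by letting each position ring at rate one. Let $W_t$ be the word at time $t$, let $N_t$ count the rings, and let $T_n$ be the time of the $n$th ring. Thus $S(n)=W_{T_n}$ until absorption. Let $\mathcal F_t$, $P_t$ and $L$ be the filtration, semigroup and generator of $(W_t,N_t)$. For a function $f(w,n)$, write
$$f\langle t\rangle=f(W_t,N_t).$$

The length is dominated by a linear pure birth process. Hence $\sup_{s\le t}|W_s|$ and $N_t$ have all moments, and $e^{-bt}|W_t|$ is a supermartingale. For $f$ of at most linear growth, Dynkin's formula holds, and $\frac{d}{dt}P_tf=LP_tf=P_tLf$ pointwise.

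We have $L\mathcal C\subseteq\mathcal C$. Indeed, $L\chi_u(w)$ is a sum over positions of terms that depend on a bounded neighborhood of the position. Interior positions contribute a combination of counts. The rest is a combination of indicators that $w$ begins with, ends with, or equals a given word. These lie in $\mathcal C$; for example, the indicator of the prefix $v$ is $\chi_v-\sum_{a\in\mathcal A}\chi_{av}$.

We use the following criterion.

**Theorem II.4 (Hennion [14]).** *Let $P$ be a bounded operator on a Banach space $(B,\|\cdot\|)$. Suppose that $P$ maps the unit ball to a set that is totally bounded in a second norm $\|\cdot\|'$, and that $\|P^nF\|\le r_n\|F\|+C_n\|F\|'$ for all $n$ and $F$. Then, outside the closed disc of radius $\liminf r_n^{1/n}$, the spectrum of $P$ consists of isolated eigenvalues of finite algebraic multiplicity.*

We also need elementary facts about trigonometric polynomials $p(t)=\sum_\omega p_\omega e^{i\omega t}$. The coefficient $p_\omega$ is the mean value of $e^{-i\omega t}p(t)$, and there are times $s_n\to\infty$ at which all the $e^{i\omega s_n}$ tend to $1$. So a nonzero $p$ does not tend to zero, and a real $p$ with $\liminf p\ge0$ is nonnegative everywhere. It follows that in a finite combination of functions $t^je^{\lambda t}$ known up to $O(e^{\varepsilon t})$, the coefficients with $\Re\lambda>\varepsilon$ are determined. We call this *uniqueness of expansions*.

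Finally, random vectors $Z_n$ converge to $\mathcal N(0,\Sigma)$ *stably on an event* $\Omega$, where $\Sigma$ may be random, if
$$\mathbb E[Ue^{iy\cdot Z_n};\Omega]\to\mathbb E[Ue^{-y^T\Sigma y/2};\Omega]$$
for every $y$ and every bounded random variable $U$. Such convergence holds jointly with any variables that converge in probability [16].

## III. Main Results and Proof Outline

**Theorem III.1.** *Every local mutation law has a set $\Lambda\subset\{\Re\lambda>0\}$ with the following properties.*

1. *For each $\varepsilon>0$, only finitely many $\lambda\in\Lambda$ have $\Re\lambda\ge\varepsilon$.*
2. *For each $\lambda\in\Lambda$ there is a linear map $\Pi_\lambda$ from $\mathcal C$ onto a nonzero finite-dimensional space $E_\lambda$ of functions on $\mathcal A^\star$. This space is $L$-invariant, and $L-\lambda$ is nilpotent on it.*
3. *For every $F\in\mathcal C$ and $\varepsilon>0$ there is a $C$ such that, for all $w$ and $t\ge0$,*
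$$\Big|P_tF(w)-\sum_{\Re\lambda\ge\varepsilon}(e^{tL}\Pi_\lambda F)(w)\Big|\le C|w|e^{\varepsilon t}.$$

We call $\Lambda$ the *spectrum* of the law. Let $h_\lambda$ be the least $h$ with $(L-\lambda)^hE_\lambda=0$. For $\gamma>0$, put
$$\kappa(\gamma)=\max\big(\{0\}\cup\{2h_\lambda-1:\lambda\in\Lambda,\ \Re\lambda=\gamma/2\}\big).$$

**Theorem III.2.** *Consider any local mutation system with $\Pr(\mathcal G)>0$. Almost surely on $\mathcal G$, the ratio $|S(n)|/n$ converges to some $\gamma\in\Lambda$, and the tuple frequencies converge to those of a shift-invariant probability measure $\mu$ on $\mathcal A^{\mathbb Z}$.*

*There is a random linear functional $\Xi$ on the finite-dimensional space $\bigoplus_{\Re\lambda>\gamma/2}E_\lambda$ such that the following holds for every $k$. Put*
$$\boldsymbol\Phi(t)=\Big(\sum_{\Re\lambda>\gamma/2}\Xi(e^{tL}\Pi_\lambda\chi_u)\Big)_{u\in\mathcal A^k},$$
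*and let $t_n$ be the largest solution of $\int_{-\infty}^t\mathbf 1\cdot\boldsymbol\Phi(s)\,ds=n$. Then, with $\kappa=\kappa(\gamma)$,*
$$\frac{\mathbf{ct}_n-\boldsymbol\Phi(t_n)}{\sqrt{n\log^\kappa n}}\longrightarrow\mathcal N(0,\Sigma)\quad\text{stably on }\mathcal G.$$
*The matrix $\Sigma$, which may be random or singular, is given by (13) and (16).*

**Theorem III.3.** *Suppose that the law is irreducible and $\Pr(\mathcal G)>0$. Then $\gamma$ and $\mu$ are deterministic, $\dim E_\gamma=1$, and every other $\lambda\in\Lambda$ has $\Re\lambda<\gamma$. Let $\mathbf r$ be the vector of limiting $k$-tuple frequencies, and put*
$$\sigma=\max\big(\{0\}\cup\{\Re\lambda/\gamma:\lambda\in\Lambda\setminus\{\gamma\}\}\big).$$
*If $\sigma>0$, let $h$ be the largest $h_\lambda$ with $\Re\lambda=\sigma\gamma$. Conditionally on $\mathcal G$, the following hold for every $k$.*

1. *If $\sigma<1/2$, then $(\mathbf{ct}_n-n\gamma\mathbf r)/\sqrt n\to\mathcal N(0,\Sigma)$ in distribution, with $\Sigma$ deterministic.*
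2. *If $\sigma=1/2$, the same holds with normalization $\sqrt{n\log^{2h-1}n}$. For all large $k$, $\Sigma\neq0$.*
3. *If $\sigma>1/2$, there are random vectors $\mathbf Z_\lambda$ such that, almost surely,*
$$\frac{\mathbf{ct}_n-n\gamma\mathbf r}{n^\sigma\log^{h-1}n}-\sum_{\Re\lambda=\sigma\gamma,\ h_\lambda=h}n^{i\Im\lambda/\gamma}\,\mathbf Z_\lambda\longrightarrow0.$$
*For all large $k$, each $\mathbf Z_\lambda$ is almost surely nonzero.*

*In particular, $(\mathbf{ct}_n-n\gamma\mathbf r)/\sqrt n$ converges in distribution on $\mathcal G$ for every $k$ if and only if $\sigma<1/2$.*

For laws of range one, the spectrum is that of the smallest substitution matrix, $\mathbf M^{(1)}_{a,a'}=\mathbb E\chi_a(\vartheta(a'))$.

**Corollary III.4.** *If $r=1$, then $\Lambda$ is the set of eigenvalues of $\mathbf M^{(1)}-\mathbf I$ with positive real part. Suppose also that $\Pr(\mathcal G)>0$, that $\mathbf M^{(1)}$ is irreducible with Perron eigenvalue $\tau$, and that its other eigenvalues have real part below $1+(\tau-1)/2$. Then the conclusion of Theorem III.3(1) holds for every $k$, with $\gamma=\tau-1$.*

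Thus the irreducibility and gap conditions of [1] need to be checked only for $k=1$, and the assumption on $(2k-1)$-tuples can be dropped.

### Outline of the Proof

**Step 1: The spectrum.** We measure how much a function of $xzy$ depends jointly on $x$ and $y$, with weight $(1+|z|)^\alpha$. The middle word $z$ shrinks at most at a bounded exponential rate. So, up to a compact term, $P_t$ has norm $O(e^{12r\alpha t})$. The exponent $\alpha>0$ may be arbitrarily small, and this is why no hypothesis on the law is required.

**Step 2: Martingales.** Eigenvalues with $\Re\lambda>\gamma/2$ give convergent martingales, whose limits define $\Xi$. Positivity excludes oscillation of the leading term.

**Step 3: The Gaussian remainder.** What remains is a martingale with small jumps. These depend only weakly on distant symbols, so the quadratic variation is determined by $\mu$.

**Step 4: Irreducible laws.** A Perron–Frobenius argument identifies the leading term and shows that the next term is present.

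## IV. The Spectrum of a Mutation Law

For $F:\mathcal A^\star\to\mathbb C$ with $F(\varnothing)=0$, and for $0\le\alpha\le1$, define
$$\Delta F(x,z,y)=F(xzy)-F(xz)-F(zy)+F(z),$$
$$\|F\|_\alpha=\max_{a\in\mathcal A}|F(a)|+\sup_{x,z,y}(1+|z|)^\alpha|\Delta F(x,z,y)|.$$
The functions of finite norm form a Banach space $B_\alpha$. The number $\Delta\chi_u(x,z,y)$ counts the occurrences of $u$ in $xzy$ that meet both $x$ and $y$. It is at most $|u|$ and vanishes for $|z|\ge|u|$. Hence $\mathcal C\subset B_1\subseteq B_\alpha$.

**Lemma IV.1.** *Let $F\in B_\alpha$.*

1. *We have $|F(w_1\cdots w_m)-\sum_iF(w_i)|\le(m-1)\|F\|_0$ for any words $w_i$, and $|F|\le\|F\|_0\,\ell$. One mutation changes $F$ by at most $(2b+4)\|F\|_0$.*
2. *The difference $F(xvy)-F(xuy)$ changes by at most $4m^{-\alpha}\|F\|_\alpha$ when $x$ is shortened to its last $m$ symbols and $y$ to its first $m$ symbols.*
3. *If $\alpha>0$, the unit ball of $B_\alpha$ is totally bounded in $B_0$.*

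*Proof:* Part 1 follows from $\Delta F(x,\varnothing,y)=F(xy)-F(x)-F(y)$.

For part 2, write $x=x'x''$ with $|x''|=m$. Removing $x'$ changes the difference by $\Delta F(x',x'',vy)-\Delta F(x',x'',uy)$. The right side is treated symmetrically.

For part 3, use the identity
$$\Delta F(x'x'',z,y)-\Delta F(x'',z,y)=\Delta F(x',x''z,y)$$
and its mirror image. Treating $|z|\ge m$ and $|z|<m$ separately gives
$$\|F\|_0\le2m^{-\alpha}\|F\|_\alpha+5\max_{|w|\le3m}|F(w)|.$$
Every sequence in the unit ball has a pointwise convergent subsequence. By this inequality, that subsequence is Cauchy in $B_0$. ∎

**Lemma IV.2.** *We have $\|P_tF\|_0\le Ce^{5bt}\|F\|_0$.*

*Proof:* We couple the systems started from $xy$, $x$ and $y$ so that they have the form
$$XUY,\qquad XU',\qquad U''Y.$$
Initially $X=x$, $Y=y$, and the middle parts $U,U',U''$ are empty. A position of $X$ followed by at least $r-1$ further symbols of $X$ uses one clock and one outcome in the first two words. A position of $Y$ does so in the first and third words. Every other position has its own clock. There are at most $m+2r$ of these other clocks, where $m=|U|+|U'|+|U''|$.

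When one of them rings, we first move the last $r$ symbols of $X$ to the fronts of $U$ and $U'$, and the first $r$ symbols of $Y$ to the ends of $U$ and $U''$. If fewer symbols are available, we move them all. This does not alter the three words. The window now lies in a middle part, and we mutate it there.

So $m+2r$ changes at rate at most $m+2r$, and increases by at most $5b$ each time. Therefore $\mathbb E m_t\le2re^{5bt}$. By Lemma IV.1,
$$|F(XUY)-F(XU')-F(U''Y)|\le(m+4)\|F\|_0,$$
which bounds $\Delta P_tF(x,\varnothing,y)$. To finish, use $\Delta G(x,z,y)=\Delta G(x,\varnothing,zy)-\Delta G(x,\varnothing,z)$ and $|P_tF(a)|\le e^{bt}\|F\|_0$. ∎

The next lemma is the central estimate.

**Lemma IV.3.** *For $0<\alpha\le1$ there is a locally bounded function $C_t$ such that*
$$\|P_tF\|_\alpha\le4e^{12r\alpha t}\|F\|_\alpha+C_t\|F\|_0.$$

*Proof:* We couple the systems started from $xzy$, $xz$, $zy$ and $z$ so that they have the form
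$$XZY,\qquad XZY',\qquad X'ZY,\qquad X'ZY'.$$
Initially $(X,X',Z,Y,Y')=(x,\varnothing,z,y,\varnothing)$. The coupling runs until the first time $\zeta$ at which $|Z|<2r$, according to the following rules.

- A position of $Z$ whose window lies in $Z$ rings in all four words, with the same outcome.
- A position of $Y$ rings in the two words containing $Y$, with the same outcome. Its window lies in $Y$. The same applies to $Y'$.
- A position of $X$ rings in the two words containing $X$, with the same outcome. If its window meets $Z$, we first move the first $r$ symbols of $Z$ to the ends of both $X$ and $X'$. The window then lies in $X$. The same applies to $X'$.
- Each of the last $r-1$ positions of $Z$ has two clocks, one for the words ending in $Y$ and one for those ending in $Y'$. When either rings, we first move the last $r$ symbols of $Z$ to the fronts of both $Y$ and $Y'$. We then mutate inside $Y$ or $Y'$, respectively.

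Each of the four words is a copy of the mutation system with respect to the joint filtration.

When $|Z|=m\ge2r$, its length changes at rate at most $m+4r\le3m$, and decreases by at most $r$ at a time. Let $\varphi(m)=(1+m)^{-\alpha}$. Since $1+m-r\ge(1+m)/2$, the drift of $\varphi(|Z|)$ is at most
$$3m\big(\varphi(m-r)-\varphi(m)\big)\le3m\,\alpha r\,(1+m-r)^{-\alpha-1}\le12r\alpha\,\varphi(m).$$
Also $\varphi(|Z_\zeta|)\ge1/(2r)$ when $\zeta<\infty$. Consequently
$$\mathbb E\varphi(|Z_{t\wedge\zeta}|)\le e^{12r\alpha t}\varphi(|z|),\qquad\Pr(\zeta\le t)\le2re^{12r\alpha t}\varphi(|z|).\tag{1}$$
These bounds also hold when $\zeta=0$.

Put $G=P_{t-t\wedge\zeta}F$, and evaluate the five parts at time $t\wedge\zeta$. The strong Markov property gives
$$\Delta P_tF(x,z,y)=\mathbb E\big[G(XZY)-G(XZY')-G(X'ZY)+G(X'ZY')\big].$$
The expression in brackets equals
$$\Delta G(X,Z,Y)-\Delta G(X,Z,Y')-\Delta G(X',Z,Y)+\Delta G(X',Z,Y'),$$
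because all the additional terms cancel. On $\{\zeta>t\}$ its modulus is at most $4\varphi(|Z_t|)\|F\|_\alpha$. On $\{\zeta\le t\}$ it is at most $Ce^{5bt}\|F\|_0$, by Lemma IV.2. Now apply (1) and divide by $\varphi(|z|)$. ∎

*Proof of Theorem III.1:* Fix $\varepsilon>0$ and $0<\alpha<\min\{1,\varepsilon/(12r)\}$. By Lemmas IV.1 and IV.3, Theorem II.4 applies to $P_1$ on $B_\alpha$, with radius $e^{12r\alpha}$. Choose $\varepsilon'\in(12r\alpha,\varepsilon)$ such that the circle of radius $e^{\varepsilon'}$ misses the spectrum. The spectral projection $\Pi$ for the exterior of this circle has finite rank and commutes with every $P_t$. Moreover, $\|P_t(I-\Pi)\|_\alpha\le Ce^{\varepsilon't}$.

The range of $\Pi$ is finite-dimensional and $P_t$-invariant. Pointwise differentiation shows that it is $L$-invariant and that $P_t=e^{tL}$ on it. Split $\Pi=\sum\Pi_\lambda$ according to the generalized eigenspaces of $L$. Then
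$$\Big\|P_tF-\sum_{\Re\lambda\ge\varepsilon}e^{tL}\Pi_\lambda F\Big\|_\alpha=O(e^{\varepsilon t}).\tag{2}$$

For $F\in B_1$, uniqueness of expansions, applied at each word, shows that $\Pi_\lambda F$ does not depend on the choice of $\varepsilon\le\Re\lambda$, $\alpha$ and $\varepsilon'$. Put $E_\lambda=\Pi_\lambda\mathcal C$ and $\Lambda=\{\lambda:E_\lambda\ne0\}$.

The value of $LG$ at a word is a finite linear combination of values of $G$. So $P_tLF=LP_tF$ and uniqueness give $\Pi_\lambda LF=L\Pi_\lambda F$ for $F\in\mathcal C$. Thus $E_\lambda$ is $L$-invariant. Part 3 follows from (2) and Lemma IV.1. ∎

Complex conjugation exchanges $\Pi_\lambda$ and $\Pi_{\bar\lambda}$. Since $P_t$ contracts the supremum norm, uniqueness of expansions also gives
$$\Pi_\lambda F=0\text{ for bounded }F\in\mathcal C,\qquad\text{and every nonzero element of }\textstyle\bigoplus_\lambda E_\lambda\text{ is unbounded.}\tag{3}$$

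We need to include the step counter $N(w,n)=n$. Set $\|F+cN\|_\alpha=\|F\|_\alpha+|c|$. Since $LN=\ell$ and $P_tN=N+\int_0^tP_s\ell\,ds$, the expansion (2) holds for $N$ with $\Pi_\lambda N=(L|_{E_\lambda})^{-1}\Pi_\lambda\ell$.

Let $\mathcal D$ be the span of $N$, the spaces $E_\lambda$, and the functions $P_sF$ with $F\in\mathcal C$ and rational $s\ge0$. It has countable dimension and is closed under $L$ and conjugation. The maps $\Pi_\lambda:\mathcal D\to E_\lambda$ commute with $L$. Each element of $\mathcal D$ satisfies (2) for every $\varepsilon>0$ and all sufficiently small $\alpha>0$.

## V. Approximation by Martingales

Let $(g_s)$ be a deterministic measurable family of functions of the form $F+cN$, locally bounded in $\|\cdot\|_0$. Define the compensated sum of jumps
$$M_t[g]=\sum_{s\le t}\big(g_s(W_s,N_s)-g_s(W_{s-},N_{s-})\big)-\int_0^t(Lg_s)\langle s\rangle\,ds.$$
It is a square-integrable martingale whose jump at time $s$ is at most $C\|g_s\|_0$. Its predictable quadratic variation is $\int_0^t\Gamma(g_s)(W_s)\,ds$. Here $\Gamma(f)(w)$ is the sum, over the positions of $w$, of the mean squared modulus of the change in $f$ caused by a ring at that position. In particular,
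$$\Gamma(f)(w)\le C\|f\|_0^2|w|.\tag{4}$$
For $f\in\mathcal D$ and $g\in E_\lambda$, Dynkin's formula gives
$$f\langle t\rangle=(P_tf)\langle0\rangle+M_t[P_{t-\cdot}f],\qquad(e^{-tL}g)\langle t\rangle=g\langle0\rangle+M_t[e^{-\cdot L}g].\tag{5}$$

For now, define $\gamma=\limsup_{t\to\infty}t^{-1}\log|W_t|$. Almost surely, $\gamma\le b$.

**Lemma V.1.** *Almost surely on $\{\gamma>0\}$, the limit $\Xi(g)=\lim_t(e^{-tL}g)\langle t\rangle$ exists for all $g\in E_\lambda$ with $\Re\lambda>\gamma/2$. For $f\in\mathcal D$, put*
$$f^+=\sum_{\Re\lambda>\gamma/2}\Pi_\lambda f,\qquad\Phi_t(f)=\Xi(e^{tL}f^+),\qquad R_t(f)=f\langle t\rangle-\Phi_t(f).$$
*Then, almost surely on the same event, $R_t(f)=O(e^{(\gamma/2+\delta)t})$ for every $\delta>0$.*

*Proof:* Fix $\beta>0$ such that no point of $\Lambda$ has real part $\beta/2$. Fix $A>0$, and stop all martingales at $\zeta=\inf\{t:|W_t|>Ae^{\beta t}\}$.

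Let $\Re\lambda>\beta/2$ and $g\in E_\lambda$. By (4), the variance that the second martingale in (5) accumulates after time $n$ is at most
$$C\int_n^\infty(1+s)^{2h_\lambda}e^{(\beta-2\Re\lambda)s}\,ds.$$
So the martingale converges. By Doob's inequality and the Borel–Cantelli lemma, its distance from the limit is $O(e^{(\beta/2-\Re\lambda+\delta)t})$. Applying this to a basis of $E_\lambda$ shows that, on $\{\zeta=\infty\}$,
$$g\langle t\rangle-\Xi(e^{tL}g)=O(e^{(\beta/2+2\delta)t}).$$

Next let $f^\circ=f-\sum_{\Re\lambda>\beta/2}\Pi_\lambda f$. By (2), $\|P_tf^\circ\|_0+\|P_tLf^\circ\|_0\le Ce^{at}$ for some $a<\beta/2$. Then (4) and (5) give
$$\mathbb E\big[|f^\circ\langle t\rangle|^2+|(Lf^\circ)\langle t\rangle|^2;\ \zeta=\infty\big]\le Ce^{\beta t}.$$
For $n\le t\le n+1$,
$$f^\circ\langle t\rangle=f^\circ\langle n\rangle+\int_n^t(Lf^\circ)\langle s\rangle\,ds+M_t[f^\circ]-M_n[f^\circ].$$
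By Doob's inequality, $\sup_{n\le t\le n+1}|f^\circ\langle t\rangle|$ has second moment $O(e^{\beta n})$ on $\{\zeta=\infty\}$. The Borel–Cantelli lemma yields $f^\circ\langle t\rangle=O(e^{(\beta/2+\delta)t})$ there.

Let $\beta$ range over a countable dense set and $A$ over the positive integers. On a given path, every $\beta>\gamma$ has $\zeta=\infty$ for some $A$. If $\beta$ is close enough to $\gamma$, no point of $\Lambda$ has $\gamma/2<\Re\lambda\le\beta/2$. The lemma follows. ∎

To identify the leading term, we let $P_t$ act on measures. For $F\in B_0$, put $F^{(m)}=m^{-1}\sum_{|u|=m}F(u)\chi_u$. Cut a word into blocks of length $m$ and two shorter end pieces, and average over the $m$ possible offsets. Lemma IV.1 gives
$$|F-F^{(m)}|\le\|F\|_0(\ell/m+2m+1).\tag{6}$$

Let $\rho$ be a shift-invariant complex measure on $\mathcal A^{\mathbb Z}$, with cylinder masses $\rho[u]$. Define
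$$\rho(F)=\lim_{n\to\infty}\frac1n\sum_{|w|=n}\rho[w]F(w).$$
We have $\rho(\chi_u)=\rho[u]$. By (6), the limit exists for every $F\in B_0$, and
$$|\rho(F)-\rho(F^{(m)})|\le\|\rho\|\,\|F\|_0/m.\tag{7}$$

Bounded functions have $\rho(F)=0$. Both $\chi_u-\sum_a\chi_{ua}$ and $\chi_u-\sum_a\chi_{au}$ are bounded. So for $\rho\ge0$ the numbers $\rho(P_t\chi_u)$ are the cylinder masses of a nonnegative shift-invariant measure, which we call $\rho P_t$. Extend this definition linearly. By (6) and $P_t\ell\le e^{bt}\ell$, we have $(\rho P_t)(F)=\rho(P_tF)$ for all $F\in B_0$.

**Lemma V.2.** *Let $\gamma>0$ and $\omega\in\mathbb R$. Let $\nu\ne0$ and $\nu_0$ be finite shift-invariant measures, $\nu$ complex, with $|\nu|\le\nu_0$. If $\nu_0P_t=e^{\gamma t}\nu_0$ and $\nu P_t=e^{(\gamma+i\omega)t}\nu$ for all $t\ge0$, then $\omega=0$.*

The proof is in Appendix A.

**Claim V.3.** *The events $\{\gamma>0\}$ and $\mathcal G$ agree almost surely. Almost surely on them, $\gamma\in\Lambda$, and there are an integer $j\ge0$, a number $\xi>0$ and a shift-invariant probability measure $\mu$ such that, with $a_t=t^je^{\gamma t}$,*
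$$F\langle t\rangle/a_t\to\xi\mu(F)\quad(F\in B_0),\qquad N_t/a_t\to\xi/\gamma.\tag{8}$$
*Moreover, $\mu P_t=e^{\gamma t}\mu$, and $\mu(LF)=\gamma\mu(F)$ for $F\in\mathcal C$.*

*Proof:* Suppose $\gamma>0$. By Lemma V.1, the largest real part of an exponent occurring in $\Phi_t(\ell)$ is $\gamma$. Let $j$ be the highest power of $t$ accompanying such an exponent. Then $|W_t|=O(a_t)$, and so $\Phi_t(F)=O(a_t)$ for all $F\in\mathcal D\cap B_0$. It follows that
$$\frac{F\langle t\rangle}{a_t}=\sum_\omega e^{i\omega t}\nu_\omega(F)+o(1),\qquad\nu_\omega(F)=\frac{\Xi((L-\lambda)^j\Pi_\lambda F)}{j!},\tag{9}$$
where $\lambda=\gamma+i\omega$ ranges over the points of $\Lambda$ with real part $\gamma$. It also follows that $\Xi\circ(L-\lambda)^{j+1}=0$ on these $E_\lambda$. Hence, for $F\in\mathcal C$ and rational $s\ge0$,
$$\nu_\omega(LF)=\lambda\nu_\omega(F),\qquad\nu_\omega(P_sF)=e^{\lambda s}\nu_\omega(F).\tag{10}$$

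The trigonometric polynomial in (9) is nonnegative for $F=\chi_u$ and vanishes for bounded $F$. For each $t$, its values at the $\chi_u$ therefore define a nonnegative shift-invariant measure. Taking mean values shows that the numbers $\nu_\omega(\chi_u)$ define measures with $|\nu_\omega|\le\nu_0$. Some $\nu_\omega(\ell)$ is nonzero, so $\nu_0\ne0$ and $\gamma\in\Lambda$.

By (6) and (7), the first formula in (9) holds for all $F\in B_0$ when $\nu_\omega$ is read as a measure. So the two meanings of $\nu_\omega(F)$ agree, and (10) gives $\nu_\omega P_s=e^{\lambda s}\nu_\omega$ for rational $s$. This extends to all $s\ge0$, because $|P_sF-P_{s'}F|\le C|s-s'|\ell$ on bounded time intervals.

Lemma V.2 now leaves only $\nu_0$, which we write as $\xi\mu$. The statement about $N_t$ follows from Lemma V.1 and $\Phi_t(N)=\int_{-\infty}^t\Phi_s(\ell)\,ds$. By (8), $|S(n)|/n\to\gamma$, so $\mathcal G$ occurs.

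Conversely, given the discrete chain, the holding times are independent exponentials with means $1/|S(i)|$. On $\mathcal G$ their variances are summable, so
$$T_n-\sum_{i<n}|S(i)|^{-1}\quad\text{converges almost surely.}\tag{11}$$
Hence $T_n=O(\log n)$, which implies $\gamma>0$. ∎

## VI. Martingale Central Limit Theorem

### A. The Variance of One Mutation

Let $f=F+cN$, with $F\in B_\alpha$ and $\alpha>0$. For $x\in\mathcal A^{\mathbb Z}$, write $x_i^m=x_i\cdots x_m$. For a word $v$, define
$$J_vf(x)=c+\lim_{m\to\infty}\big(F(x_{-m}^{-1}\,v\,x_r^{r+m-1})-F(x_{-m}^{r+m-1})\big).$$
By Lemma IV.1(2), the limit is uniform, so $J_vf$ is continuous. Put
$$Q_\mu(f)=\int\sum_v\Pr\big(\vartheta(x_0^{r-1})=v\big)\,|J_vf(x)|^2\,d\mu(x).$$

**Lemma VI.1.** *For $\alpha>0$, almost surely on $\mathcal G$,*
$$\sup_{\|f\|_\alpha\le1}\Big|\frac{\Gamma(f)(W_t)}{|W_t|}-Q_\mu(f)\Big|\longrightarrow0.\tag{12}$$

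*Proof:* Shorten each context to $m$ symbols on either side. This costs $O(m^{-\alpha})$, uniformly in $f$, and the positions near the ends cost $O(m/|W_t|)$. Both terms then become averages of the same uniformly bounded function of $(2m+r)$-tuples. Their frequencies converge by (8). Let $t\to\infty$ and then $m\to\infty$. ∎

We use the following form of the martingale CLT. It is a standard variant, localized to an event, and we prove it in Appendix B.

**Lemma VI.2.** *For each $t$, let $M^t$ be a real martingale of the form $M[g]$, with predictable quadratic variation $V^t$. Suppose that its jumps are bounded by constants $c_t\to0$, and that $V^t_s\to0$ almost surely for each fixed $s$. If $V^t_\infty\to V<\infty$ almost surely on an event $\Omega$, then $M^t_\infty\to\mathcal N(0,V)$ stably on $\Omega$.*

### B. Deterministic Times

The pair $(\gamma,j)$ takes countably many values. Fix one value and let $\Omega$ be the corresponding event. Then $\kappa$, $a_t$ and $f^+$ are deterministic. Put $d_t=\sqrt{t^\kappa a_t}$ and
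$$K_sf=\begin{cases}P_s(f-f^+),&s\ge0,\\-e^{sL}f^+,&s<0.\end{cases}$$
With $\mathrm B$ denoting the beta function, define the quadratic form
$$\mathcal V(f)=\begin{cases}\displaystyle\int_{-\infty}^\infty e^{-\gamma s}Q_\mu(K_sf)\,ds,&\kappa=0,\\[3mm]\displaystyle\frac{\mathrm B(2h-1,j+1)}{((h-1)!)^2}\sum_{\Re\lambda=\gamma/2}Q_\mu\big((L-\lambda)^{h-1}\Pi_\lambda f\big),&\kappa=2h-1.\end{cases}\tag{13}$$

**Claim VI.3.** *For real $f\in\mathcal D$, we have $R_t(f)/d_t\to\mathcal N(0,\xi\mathcal V(f))$ stably on $\Omega$. If $\Pi_\lambda f=0$ whenever $\Re\lambda=\gamma/2$, this also holds with $\kappa$ replaced by $0$.*

*Proof:* Apply the first identity in (5) to $f-f^+$ and the second to $e^{tL}f^+$. On $\Omega$ this gives
$$R_t(f)=(K_tf)\langle0\rangle+M_\infty[K_{t-\cdot}f].\tag{14}$$

Choose $\alpha,\delta>0$ small. By (2), $e^{-\gamma s/2}\|K_sf\|_\alpha\le Ce^{-\delta|s|}$ for $s<0$. The same bound holds for $s\ge0$ if $f$ has no component on the line $\Re\lambda=\gamma/2$. If $\kappa=2h-1$, then as $s\to\infty$,
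$$e^{-\gamma s/2}K_sf=\frac{s^{h-1}}{(h-1)!}\Big(\sum_{\Re\lambda=\gamma/2}e^{is\Im\lambda}(L-\lambda)^{h-1}\Pi_\lambda f+o(1)\Big)\tag{15}$$
in $\|\cdot\|_\alpha$.

In both cases $\sup_{s\le t}\|K_sf\|_\alpha=o(d_t)$. So, after division by $d_t$, three quantities tend to zero: the first term of (14), the jumps of the martingale, and its quadratic variation on any fixed interval $[0,s_0]$.

By (8) and (12), the remaining normalized quadratic variation is
$$\xi t^{-\kappa}\int_{-\infty}^{t-s_0}(1-s/t)^je^{-\gamma s}\Big(Q_\mu(K_sf)+O\big(\eta(s_0)\|K_sf\|_\alpha^2\big)\Big)ds,$$
where $\eta(s_0)\to0$ almost surely on $\Omega$ as $s_0\to\infty$. The bounds above show that the error term contributes $O(\eta(s_0))$.

If $\kappa=0$, the main term tends to $\xi\mathcal V(f)$ by dominated convergence. If $\kappa=2h-1$, insert (15). Cross terms between distinct frequencies vanish in the limit, by the Riemann–Lebesgue lemma. Each diagonal term carries the factor
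$$t^{1-2h}\int_0^t(1-s/t)^js^{2h-2}\,ds=\mathrm B(2h-1,j+1).$$
The limit is again $\xi\mathcal V(f)$, and Lemma VI.2 applies. ∎

### C. Mutation Times

**Claim VI.4.** *For real $f\in\mathcal D$, stably on $\Omega$,*
$$R_{T_n}(f)\big/\sqrt{n\log^\kappa n}\longrightarrow\mathcal N\big(0,\gamma^{1-\kappa}\mathcal V(f)\big).$$

*Proof:* We first show that $R(f)$ varies little over short intervals. Stop the martingales at $\zeta=\inf\{s:|W_s|>A(1+s)^je^{\gamma s}\}$. The events $\Omega_A=\Omega\cap\{\zeta=\infty\}$ increase to $\Omega$ as $A\to\infty$. By (4), (14) and the bounds on $K_s$, we have $\mathbb E[R_t(Lf)^2;\Omega_A]\le Cd_t^2$ for $t\ge1$. Since $\frac d{dt}\Phi_t(f)=\Phi_t(Lf)$,
$$R_{s'}(f)-R_s(f)=\int_s^{s'}R_{t'}(Lf)\,dt'+M_{s'}[f]-M_s[f].$$

Fix $D>0$, and consider all $s,s'\in[t-D,t+D]$ with $|s-s'|\le\delta$. By Cauchy–Schwarz, the supremum of the integral term has $L^2(\Omega_A)$ norm $O(\sqrt\delta\,d_t)$.

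On an interval of length $\delta$, the stopped martingale has bounded jumps and predictable quadratic variation $O(\delta a_t)$. By Burkholder's inequality, its oscillation has fourth moment $O(\delta^2a_t^2+1)$. A union bound over $O(1/\delta)$ intervals now gives, for each $\eta>0$,
$$\lim_{\delta\to0}\limsup_{t\to\infty}\Pr\Big(\Omega\cap\Big\{\sup_{s,s'}|R_{s'}(f)-R_s(f)|>\eta d_t\Big\}\Big)=0.$$

Define deterministic times $s_n$ by $a_{s_n}=n$. Since $N_{T_n}=n$, (8) shows that $T_n-s_n\to U=\gamma^{-1}\log(\gamma/\xi)$. Put $U_\delta=\delta\lfloor U/\delta\rfloor$. Claim VI.3 applies at the times $s_n+x$ on each of the countably many events $\{U_\delta=x\}$. So it holds at the times $s_n+U_\delta$. Letting $\delta\to0$ and using the last display, we obtain it at the times $T_n$. Finally, $d_{T_n}^2/(n\log^\kappa n)\to\gamma^{1-\kappa}/\xi$. ∎

## VII. Calculating the Covariance Matrix

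For $y\in\mathbb R^{\mathcal A^k}$, put $F_y=\sum_uy_u\chi_u$ and $f_y=F_y-\gamma\mu(F_y)N$. We show that the covariance matrix is given by
$$y^T\Sigma y=\gamma^{1-\kappa}\,\mathcal V(f_y).\tag{16}$$

*Proof of Theorem III.2:* The first assertions follow from Claim V.3. For the CLT it suffices to work on each event $\Omega$.

The function $\ell-\sum_{|u|=k}\chi_u$ is bounded, so (3) gives $\mathbf1\cdot\boldsymbol\Phi(t)=\Phi_t(\ell)$. The equation defining $t_n$ is therefore $\Phi_{t_n}(N)=n$. By (8), $t_n$ exists and tends to infinity. Also
$$\Phi_{T_n}(N)-\Phi_{t_n}(N)=-R_{T_n}(N).$$

The ratio of the derivatives of $\Phi_t(F_y)$ and $\Phi_t(N)$ is $\Phi_t(LF_y)/\Phi_t(\ell)$, which tends to $\gamma\mu(F_y)$. Cauchy's mean value theorem gives
$$y\cdot\big(\mathbf{ct}_n-\boldsymbol\Phi(t_n)\big)=R_{T_n}(F_y)-\big(\gamma\mu(F_y)+o(1)\big)R_{T_n}(N).$$
Claim VI.4 holds for every real combination of $F_y$ and $N$, so the two normalized remainders converge jointly and stably. Stability allows the random coefficient $\gamma\mu(F_y)$, and (16) follows. ∎

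By (11), resampling the holding times only translates the argument of $\boldsymbol\Phi$. Thus the centering $\boldsymbol\Phi(t_n)$ is a function of the discrete chain alone.

In the setting of Theorem III.3(1), we will see that $f_y^+=0$. Formula (16) then reads
$$y^T\Sigma y=\gamma\int_0^\infty e^{-\gamma s}Q_\mu(P_sf_y)\,ds.$$

## VIII. Irreducible Mutation Laws

### A. The Leading Eigenvalue

**Lemma VIII.1.** *Let the law be irreducible, and let $\mathcal K$ be a compact subset of $B_0$ consisting of nonnegative unbounded functions. There are $c>0$ and $C$ such that $P_1G\ge c\ell-C$ for all $G\in\mathcal K$.*

*Proof:* First take $G=\chi_u$. Cut the starting word into blocks of the length $m$ given by Definition II.2. For each block, consider the event that the prescribed mutations occur in order during $[0,1]$ and that no other window meeting the block rings. The number of relevant clocks is bounded, so this event has probability at least some $c>0$. Distinct successful blocks contain distinct occurrences of $u$. Hence $P_1\chi_u\ge c\lfloor\ell/m\rfloor$.

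For general $G$, choose $u$ with $G(u)>2\|G\|_0+1$. If $w$ contains $n$ disjoint copies of $u$, cutting it into $2n+1$ pieces gives $G(w)\ge n$. So $G\ge\chi_u/|u|$. The condition on $u$ is open in $G$, and therefore finitely many words $u$ suffice for $\mathcal K$. ∎

**Claim VIII.2.** *Let the law be irreducible with $\Lambda\ne\emptyset$, and put $\gamma_*=\max_{\lambda\in\Lambda}\Re\lambda$. Then $\gamma_*$ is the only point of $\Lambda$ with this real part. The space $E_{\gamma_*}$ is spanned by $H=\Pi_{\gamma_*}\ell$, and $H\ge c\ell-C$ for some $c>0$.*

*Proof:* Let $m+1$ be the largest $h_\lambda$ on the line $\Re\lambda=\gamma_*$. For $F\in\mathcal C$, (2) gives
$$P_tF=t^me^{\gamma_*t}\Big(\sum_\omega e^{i\omega t}F_\omega+o(1)\Big),$$
where $LF_\omega=(\gamma_*+i\omega)F_\omega$. Let $H$ be the coefficient with $\omega=0$ for $F=\ell$. Taking mean values in $|P_tF|\le\|F\|_0P_t\ell$ yields $|F_\omega|\le\|F\|_0H$.

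Some $F_\omega$ is nonzero, so $H$ is a nonzero, nonnegative eigenfunction. By (3) and Lemma VIII.1, $H=e^{-\gamma_*}P_1H\ge c\ell-C$. Hence $P_t\ell\le(e^{\gamma_*t}H+C)/c$, which forces $m=0$. So $H=\Pi_{\gamma_*}\ell$, and every $g\in E_{\gamma_*+i\omega}$ is an eigenfunction bounded by a multiple of $H$.

Suppose that some such $g$ is not a multiple of $H$. If $\omega=0$, we may take $g$ real. Scale $g$ so that $1$ is the least constant $C$ with $|g|\le CH$. The functions
$$G_\phi=H-\Re(e^{i\phi}g),\qquad\phi\in\mathbb R,$$
form a compact family. They are nonnegative and nonzero, and hence unbounded by (3). Lemma VIII.1 gives $P_1G_\phi\ge cH-C$ for all $\phi$, with $c>0$. Applying $P_t$,
$$e^{\gamma_*(t+1)}G_{\phi+\omega(t+1)}\ge ce^{\gamma_*t}H-C.$$
Since $\phi$ is arbitrary, letting $t\to\infty$ gives $G_\phi\ge ce^{-\gamma_*}H$ for every $\phi$. Thus $|g|\le(1-ce^{-\gamma_*})H$, contradicting the scaling. ∎

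### B. The Three Regimes

*Proof of Theorem III.3:*

*The leading term.* By Claim V.3, $\Lambda\ne\emptyset$. We have $\mu(H)>0$ and $e^{\gamma t}\mu(H)=\mu(P_tH)=e^{\gamma_*t}\mu(H)$. So $\gamma=\gamma_*$, and $j=0$. For $F\in\mathcal C$,
$$\mu(F)=e^{-\gamma t}\mu(P_tF)\longrightarrow\mu(\Pi_\gamma F).$$
Taking $F=\ell$ gives $\mu(H)=1$, and hence $\Pi_\gamma F=\mu(F)H$. So $\mu$ is deterministic. Since $\Pi_\gamma N=H/\gamma$, we also get $\Pi_\gamma f_y=0$.

*Convergence.* If $\sigma\le1/2$, then $f_y^+=0$. This means that $\boldsymbol\Phi(t_n)=n\gamma\mathbf r$, so Theorem III.2 gives the limits in parts 1 and 2.

If $\sigma>1/2$, apply Lemma V.1 to $f_y$ at the time $T_n=\gamma^{-1}\log n+U+o(1)$. This gives the limit in part 3, with
$$y\cdot\mathbf Z_\lambda=\frac{\gamma^{1-h}e^{\lambda U}}{(h-1)!}\,\Xi\big((L-\lambda)^{h-1}\Pi_\lambda f_y\big).\tag{17}$$

*A suitable statistic.* Let $\sigma\ge1/2$, and fix $\lambda$ with $\Re\lambda=\sigma\gamma$ and $h_\lambda=h$. Choose a real $G\in\mathcal C$ with $(L-\lambda)^{h-1}\Pi_\lambda G\ne0$, and put $F=(L-\gamma)G$. Then $\mu(F)=0$, and
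$$g=(L-\lambda)^{h-1}\Pi_\lambda F$$
is a nonzero eigenfunction. For every large $k$ there is a $y$ such that $F-F_y$ is bounded. By (3), $g=(L-\lambda)^{h-1}\Pi_\lambda f_y$.

*Positivity of $Q_\mu(g)$.* By Lemma VIII.1, $\mu[u]=e^{-\gamma}\mu(P_1\chi_u)>0$ for every $u$. Suppose that $Q_\mu(g)=0$. By continuity, $J_vg(x)=0$ whenever $v$ is a possible value of $\vartheta(x_0^{r-1})$. By Lemma IV.1(2), a mutation at distance at least $m$ from both ends then changes $g$ by $O(m^{-\alpha})$. So $\lambda g(w)=Lg(w)=o(|w|)$.

Now $|g(w^n)-ng(w)|\le n\|g\|_0$. Dividing by $n$ and letting $n\to\infty$ shows that $g$ is bounded, contrary to (3). Thus $Q_\mu(g)>0$. By (13) and (16), this proves $\Sigma\ne0$ in part 2.

*Nonvanishing of $\Xi(g)$.* Let $\sigma>1/2$. Since $\mathbb E|W_t|\le Ce^{\gamma t}$, (4) shows that the martingale $e^{-\lambda t}g\langle t\rangle$ converges in $L^2$ on the whole probability space. We still write $\Xi(g)$ for its limit. The variables
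$$D_t=e^{-\gamma t/2}\big(g\langle t\rangle-e^{\lambda t}\Xi(g)\big)$$
are bounded in $L^2$, again by (4), and satisfy $\mathbb E[D_t\mid\mathcal F_t]=0$.

Let $B=\mathcal G\cap\{\Xi(g)=0\}$ and $\psi(z)=\bar z/(1+|z|)$. Since $\Pr(B\mid\mathcal F_t)\to\mathbf 1_B$ in $L^2$,
$$0=\mathbb E\big[D_t\,\psi(e^{-\gamma t/2}g\langle t\rangle)\Pr(B\mid\mathcal F_t)\big]=\mathbb E\Big[\frac{|D_t|^2}{1+|D_t|};B\Big]+o(1).$$
So $D_t\to0$ in probability on $B$. On the other hand, the last sentence of Claim VI.3 applies to $\Re g$ and $\Im g$. It shows that $\Re D_t$ and $\Im D_t$ converge stably on $\mathcal G$ to normal laws whose variances sum to $\xi Q_\mu(g)/(2\Re\lambda-\gamma)>0$. Hence $\Pr(B)=0$, and (17) gives $\mathbf Z_\lambda\ne0$ almost surely.

*Necessity of $\sigma<1/2$.* For large $k$, part 2 excludes tightness at scale $\sqrt n$ when $\sigma=1/2$. In part 3, tightness would force the trigonometric polynomial $\mathbf p(s)=\sum_\lambda e^{is\Im\lambda/\gamma}\mathbf Z_\lambda$ to tend to zero in probability along $s=\log n$. By uniform continuity it would then do so as $s\to\infty$. This is impossible, since $\min\{|\mathbf p|,1\}$ almost surely has a positive mean value. ∎

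*Proof of Corollary III.4:* When $r=1$, the system started from $xy$ is the concatenation of independent systems started from $x$ and $y$. So $|P_tF(xy)-P_tF(x)-P_tF(y)|\le\|F\|_0$. By uniqueness of expansions, every $\Pi_\lambda F$ is additive, that is, a combination of symbol counts. On such combinations, $L$ acts as $\mathbf M^{(1)}-\mathbf I$. This identifies $\Lambda$ and the spaces $E_\lambda$.

By Claim V.3, the symbol frequencies under $\mu$ form a nonnegative eigenvector of $\mathbf M^{(1)}$ with eigenvalue $\gamma+1$. The Perron–Frobenius theorem gives $\gamma=\tau-1$ and $\dim E_\gamma=1$. The first two steps of the preceding proof now apply. ∎

### C. Examples

The following lemma locates the spectrum when changes in length do not depend on the symbols.

**Lemma VIII.3.** *Let $\eta\ge0$. Suppose that systems started from any two words of equal length can be coupled so that their lengths stay equal and their expected Hamming distance is $O(e^{\eta't})$ for every $\eta'>\eta$. Then $\bigoplus_{\Re\lambda>\eta}E_\lambda$ has dimension at most one.*

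*Proof:* Every $F\in\mathcal C$ is Lipschitz in the Hamming distance. By uniqueness of expansions, each element of the direct sum depends only on the length. By Lemma IV.1(1) it is an almost additive function of the length, and so equals $c\ell+O(1)$. By (3), it is determined by $c$. ∎

**Example VIII.4.** In Example II.3 we have $\gamma=q$. In continuous time, flipping at rate $p$ is the same as resetting to a fair bit at rate $2p$. With common clocks and common resets, the Hamming distance $D$ has drift at most $(q-2p)D+q$, since the contributions of copying telescope. So $q$ is the only point of $\Lambda$ with real part above $\max\{q-2p,0\}$.

The function $F=\chi_1-\chi_0$ satisfies $|LF-(q-2p)F|\le2q$. If $q>2p$, then $P_tF=e^{(q-2p)t}(F+O(1))$, so some point of $\Lambda$ has real part $q-2p$. Therefore
$$\sigma=\max\Big\{0,\frac{1-5p}{1-p}\Big\}.$$
The classical CLT holds for all $k$ exactly when $p>1/9$.

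For $p=1/5$, Appendix C shows that
$$\mu[01]=\frac{3e-8}{4(3-e)}\approx0.1374.$$
This number is transcendental. So it cannot be obtained from the normalized Perron eigenvector of any finite matrix with rational entries.

**Example VIII.5.** Take the DNA alphabet. With probability $p$, reset the chosen symbol uniformly. With probability $q$, apply an arbitrary length-preserving rule to the pair starting there, such as $\mathrm{CG}\to\mathrm{TG}$. Otherwise, duplicate or delete a block of bounded length, chosen independently of the symbols. Operations that do not fit at the right end are skipped.

Suppose that the mean length increment away from that end is $\gamma>0$. With common clocks, the Hamming distance has drift at most $(\gamma-p+2q)D+O(1)$. So if $p>2q+\gamma/2$, the classical CLT holds on $\mathcal G$ for every $k$.

## IX. Conclusion

Context dependence destroys the finite substitution matrix, but it preserves the part of its spectral theory that governs fluctuations. For every local law, finitely many modes lie above the Gaussian scale on the event of linear growth. Removing them leaves a mixed normal limit.

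Three questions remain. Systems that grow sublinearly are not covered, since our method says nothing about the line $\Re\lambda=0$. Interspersed duplications, which copy a segment to a distant position, are not local. Finally, statistical applications would benefit from efficient algorithms, with error bounds, for computing $\sigma$ and $\Sigma$.

## Appendix

### A. Proof of Lemma V.2

We use a positive projection, a classical device of Perron–Frobenius theory [15]. Let $\mathcal J$ be the vector lattice of real shift-invariant measures $\rho$ with $|\rho|\le C\nu_0$ for some $C$. The positive operators $\widehat P_t=e^{-\gamma t}P_t$ preserve each such bound. Hence $(\rho\widehat P_t)[u]$ is bounded in $t$. All growing terms in its expansion (2) must then vanish, and
$$(\rho\widehat P_t)[u]=\sum_{\Re\lambda=\gamma}e^{(\lambda-\gamma)t}\rho(\Pi_\lambda\chi_u)+o(1).$$

Choose $s_n\to\infty$ along which $e^{i\omega s_n}$ and all the $e^{(\lambda-\gamma)s_n}$ in this sum tend to $1$. For $s\in\mathbb R$, the cylinderwise limit $\rho U_s=\lim_n\rho\widehat P_{s_n+s}$ lies in $\mathcal J$, and
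$$(\rho U_s)[u]=\sum_{\Re\lambda=\gamma}e^{(\lambda-\gamma)s}\rho(\Pi_\lambda\chi_u).$$
Each $U_s$ is positive. It has finite rank, because $\rho U_s$ depends only on the restriction of $\rho$ to $\bigoplus_{\Re\lambda=\gamma}E_\lambda$.

By (7), bounded cylinderwise convergence of measures implies convergence on $B_0$. So $U_s\widehat P_t=U_{s+t}$, and hence $U_sU_{s'}=U_{s+s'}$. Thus $U_0$ is a positive projection. Its range is a vector lattice in the inherited order, with supremum $(\rho\vee\rho')U_0$, and $(U_s)$ acts on it as a continuous group of order automorphisms.

A finite-dimensional Archimedean vector lattice is isomorphic to some $\mathbb R^m$ with the coordinate order [15, Ch. II]. Each $U_s$ permutes the coordinate rays, and by continuity it fixes them. All its eigenvalues on this space are therefore positive. But $\Re\nu,\Im\nu\in\mathcal J$, and $\nu U_s=e^{i\omega s}\nu$ for every $s$. So $\omega=0$. ∎

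### B. Proof of Lemma VI.2

Fix $\theta\in\mathbb R$ and $A>0$. Stop $M^t$ when the continuous process $V^t$ reaches $A$. Let $B^t$ be the compensator of the sum of $e^{i\theta x}-1-i\theta x$ over the jumps $x$ of $M^t$. It is continuous, and
$$|B^t+\theta^2V^t/2|\le|\theta|^3c_tA.$$

By Itô's formula, $Z^t=\exp(i\theta M^t-B^t)$ is a local martingale. It is bounded uniformly in large $t$, so it is a martingale. For fixed $s$, we have $Z^t_s\to1$ in probability. Therefore $\mathbb E[UZ^t_\infty]\to\mathbb EU$ for bounded $\mathcal F_s$-measurable $U$. By $L^1$ approximation, the same holds for every bounded $U$.

Replace $U$ by $Ue^{-\theta^2V/2}\mathbf 1_{\Omega\cap\{V<A\}}$. On this event the stopping does not occur for large $t$, and $e^{-\theta^2V/2}Z^t_\infty-e^{i\theta M^t_\infty}\to0$. This proves stable convergence on $\Omega\cap\{V<A\}$. Let $A\to\infty$. ∎

### C. The Pair Frequency in Example VIII.4

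Write the symbols as $\pm1$. Put $F_k(w)=\sum_iw_iw_{i+k}$ and $c_k=\mu(F_k)$, so that $c_0=1$. For $k\ge1$, the identity $\mu(LF_k)=q\mu(F_k)$ reads
$$q\big(kc_{k-1}-(k-1)c_k\big)+q(c_{k-1}+c_{k+1}-2c_k)-4pc_k=qc_k.$$
The three terms on the left come from duplication, copying and flipping. For $p=1/5$ and $q=2/5$, this becomes
$$c_{k+1}=(k+4)c_k-(k+1)c_{k-1}.$$
A nonzero solution that vanishes at $k=0$ at least triples in modulus at each step from $k=1$ on. So there is at most one bounded solution with $c_0=1$.

Let $I_m=\int_0^1x^m(1-x)e^{-x}\,dx$. Integrating the derivative of $x^m(1-x)^2e^{-x}$ gives $I_{m+1}=(m+3)I_m-mI_{m-1}$ for $m\ge1$. Hence $c_k=I_{k+1}/I_1$. Since $I_1=3/e-1$ and $I_2=11/e-4$, we get $c_1=(11-4e)/(3-e)$. Shift invariance gives $\mu[01]=\mu[10]=(1-c_1)/4$, which is the stated value.
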